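# Sharp limits on local denoising of modulo 1 samples, with applications to least-squares phase unwrapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:[0,1]^d\to\mathbb R$ be an unknown Lipschitz function, observed modulo 1 and with noise at $n$ grid points. Cucuringu and Tyagi recover $f$ by denoising the samples and then unwrapping them by least squares, and they ask for an analysis of the second stage. We determine how much denoising this stage needs under Gaussian and Bernoulli-Uniform noise.

Let $R_n=n$ for $d=1$ and $R_n=\log n$ for $d=2$, and let $\rho$ be the Hellinger affinity between the noise and its shift by $1/2$. We prove that every sliding-window denoiser that reads $N$ samples and commutes with rotations leaves a mean squared unwrapping error of at least $\rho^{(1+o(1))N}R_n$, even for $f=0$. Explicit denoisers attain this exponent. Consistent unwrapping therefore has a sharp threshold at windows of $\log n/\log(1/\rho)$ samples on the line, and of $\log\log n/\log(1/\rho)$ samples in the plane. We also prove that the original trust-region algorithm, with any fixed parameters and any positive noise level, has an error that grows at least like $R_n$.

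## 1 Introduction

Some measuring devices report only the fractional part of a signal. Examples are self-reset analog-to-digital converters [2] and interferometers, which record a phase. Restoring the integer parts is called unwrapping, and it is sensitive to noise, because a local mistake can shift the estimate far away.

**Two-stage recovery.** Cucuringu and Tyagi [4] first denoise the samples on the unit circle by solving a trust-region subproblem. They then fit a real-valued function to the wrapped differences by ordinary least squares (OLS). Their theorems concern the first stage, and understanding the second heads their list of open directions. Fanuel and Tyagi [6] later showed that averaging over $C\log n$ neighbours makes sequential unwrapping succeed under Gaussian noise. This leaves open whether a better denoiser, combined with least squares, could manage with far fewer.

**Overview of approach and contributions.** Least squares accumulates the fluctuations of the total flux of the wrapped differences. We show that a topological obstruction prevents any local denoiser from removing these fluctuations, and we compute the exact exponent of its probability.

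1. We prove a lower bound on the OLS error for all local denoisers, with no assumption of linearity or continuity (Theorem 1).
2. We match its exponent in both random noise models of [4] (Theorem 2). This gives the necessary and sufficient window size with its leading constant (Corollary 1).
3. The denoiser of [4] is not local, since its kernel has infinite range and depends on all the data. We prove separately that, with fixed parameters, its unwrapping error tends to infinity in dimensions one and two (Theorem 3).

**Outline of paper.** Section 2 defines the problem, and Section 3 relates the OLS error to the flux. Sections 4, 5 and 6 prove the three theorems. Section 7 discusses related work and Section 8 lists open questions. The Appendix proves an inequality for the wrapped Gaussian density.

## 2 Problem setup

Let $V=\{1,\dots,m\}^d$ index the uniform grid $(x_i)$ in $[0,1]^d$, and put $n=m^d$ and $f_i=f(x_i)$. Write $\mathbb T=\mathbb R/\mathbb Z$, and let $\langle t\rangle\in[-1/2,1/2)$ be the representative of $t$ modulo 1. We observe $y_i=f_i+\eta_i\in\mathbb T$, where the $\eta_i$ are i.i.d. with one of two laws $P$.

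1. **Bernoulli-Uniform noise.** $P=(1-p)\delta_0+pU$, where $U$ is uniform on $\mathbb T$ and $0<p<1$.
2. **Gaussian noise.** $P$ is $\mathcal N(0,\sigma^2)$ modulo 1, with $\sigma>0$. By Jacobi's triple product, its density is
$$\gamma(y)=A_\sigma\prod_{l\ge1}|1+a_le^{2\pi\iota y}|^2,\qquad a_l=e^{-2\pi^2\sigma^2(2l-1)},\quad A_\sigma>0. \tag{2.1}$$
Thus $\gamma$ is positive, analytic, even, and decreasing on $[0,1/2]$.

Let $P_t$ be $P$ shifted by $t$, and define
$$\rho=\int\sqrt{dP_0\,dP_{1/2}}\in(0,1).$$
So $\rho=p$ in the first model and $\rho=\int_{\mathbb T}\sqrt{\gamma(y)\gamma(y+1/2)}\,dy$ in the second.

**Unwrapping stage.** Fix an integer $k\ge1$. Let $\mathcal V$ consist of the nonzero $v\in\mathbb Z^d$ with $\|v\|_\infty\le k$ whose first nonzero coordinate is positive. The oriented edges are the pairs $ij$ with $j-i\in\mathcal V$. Put $(\nabla g)_{ij}=g_j-g_i$ and $L=\nabla^T\nabla$. Given denoised samples $\hat g\in\mathbb T^V$, OLS minimizes $\|\nabla\hat f-b\|_2$, so that
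$$L\hat f=\nabla^Tb,\qquad b_{ij}=\langle\hat g_j-\hat g_i\rangle. \tag{2.2}$$
This is the method of [4] with threshold $1/2$, up to the convention for antipodal values. For $d=k=1$ it coincides with their quotient tracker. Its error is
$$\mathcal E(f)=\mathbb E\min_{t\in\mathbb R}\frac1n\sum_{i\in V}(\hat f_i-f_i-t)^2 .$$

**Local denoisers.** Let $w$ be odd and $N=w^d$. A *local denoiser with window size $N$* satisfies
$$\hat g_i=F\big((y_{i+a})_{\|a\|_\infty\le(w-1)/2}\big)$$
whenever this window lies in $V$. Here $F:\mathbb T^N\to\mathbb T$ is any Borel map with $F(y+t\mathbf 1)=F(y)+t$ for all $y$ and $t$. It may depend on $n$ and on the noise law. At the remaining vertices, $\hat g_i$ is an arbitrary measurable function of the data.

**Notation.** We set $R_n=n$, $\log n$, $1$ for $d=1$, $d=2$, $d\ge3$ respectively, and $\iota=\sqrt{-1}$. Distances between sites are in $\ell_\infty$. Positive constants $c,C$ may change from line to line. They may depend on $d$, $k$, the noise law and the parameters $\varepsilon,M,\lambda$ below, but never on $n$, $w$ or $F$.

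## 3 Least-squares unwrapping of a local edge field

In this section $d\le2$ and $f=0$, and we extend $y$ to an i.i.d. field on $\mathbb Z^d$. Let $\ell\ge k$, $r=2\ell+1$ and $\mathcal B=\{-\ell,\dots,\ell\}^d$. An edge field $b$ is *local of width $r$* if, for each $v\in\mathcal V$, the value $b_{i,i+v}\in[-1/2,1/2]$ is a fixed Borel function of $(y_{i+a})_{a\in\mathcal B}$. Its *flux* is
$$J(i)=\sum_{v\in\mathcal V}b_{i,i+v}\,v\in\mathbb R^d .$$
For $a\in\mathcal B$, define
$$J^a(i)=\sum_{s\in\{0,1\}^d}(-1)^{s_1+\dots+s_d}\,\mathbb E[J(i)\mid y_j:\ j\ge i+a+s],$$
$$\Phi(i)=\sum_{a\in\mathcal B}J^a(i-a),\qquad \mathsf D(b)=\mathbb E|\Phi(0)|^2 .$$
The order on sites is coordinatewise. Conditional expectations are defined for every $y$, by integrating the other samples against $P$.

**Lemma 1.**

1. *For every $y$, $J(i)=\mathbb EJ(0)+\sum_aJ^a(i)$. Each $J^a(i)$ is centred, is bounded by $C$, and depends only on the samples in $i+\mathcal B$.*
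2. *$\Phi(i)$ depends only on the samples in $i+\{0,\dots,r-1\}^d$, and $\mathbb E\,\Phi(i)\Phi(i')^T=0$ for $i\ne i'$.*

*Proof.* Consider the Hoeffding decomposition of $J(i)$, which holds pointwise. By inclusion–exclusion, $J^a(i)$ is the sum of the components indexed by nonempty sets with coordinatewise minimum $i+a$. Hence $\Phi(i)$ involves only sets with minimum $i$. Components indexed by different sets are orthogonal. The other claims follow from the definitions. ∎

Fix a nonzero smooth real function $\chi$ supported in $(1/4,3/4)^d$, and define
$$\Xi=\{\xi\in\tfrac{2\pi}m\mathbb Z^d:\ 0<|\xi|\le m^{-1/2}\},\qquad \varphi_\xi(x)=\chi(x/m)e^{\iota\xi\cdot x}.$$
For a random edge vector $b$, put
$$X_\xi(b)=\sum_{ij}b_{ij}(\nabla\varphi_\xi)_{ij},\qquad \|b\|_*^2=\frac1{n^2}\sum_{\xi\in\Xi}\frac{\mathbb E|X_\xi(b)|^2}{|\xi|^4}.$$
The seminorm $\|\cdot\|_*$ involves only *central* edges, meaning those with an endpoint in $[m/4,3m/4]^d$. For large $m$,
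$$|\Xi|\le C\sqrt n,\qquad cR_n\le\frac1n\sum_{\xi\in\Xi}|\xi|^{-2}\le CR_n. \tag{3.1}$$

**Lemma 2.** *Let $m$ be large.*

1. *For any denoiser, the vector $b$ in (2.2) satisfies $\mathcal E(0)\ge c\|b\|_*^2$.*
2. *If $b$ is local of width $r\le m/10$, then $\|b\|_*^2\ge c\,\mathsf D(b)R_n-Cr^8n^{-1/2}$.*

*Proof.* (1) Let $g$ be $\hat f$ minus its average. By (2.2), $X_\xi(b)=(L\varphi_\xi)^Tg$. With $\chi_i=\chi(i/m)$ and sums over $v\in\pm\mathcal V$,
$$e^{-\iota\xi\cdot i}(L\varphi_\xi)_i=\chi_i\sum_v(1-e^{\iota\xi\cdot v})+\sum_v(\chi_i-\chi_{i+v})(e^{\iota\xi\cdot v}-1)+\sum_v(\chi_i-\chi_{i+v}).$$
Since $|\xi|\ge2\pi/m$, the right side is $|\xi|^2$ times a sum of $O(1)$ terms, each the product of a bounded function of $\xi$ and a bounded function of $i$. Parseval's identity gives $\sum_\xi|X_\xi(b)|^2|\xi|^{-4}\le Cn\|g\|_2^2$.

(2) Let $D\varphi_\xi$ be the gradient of $\varphi_\xi$ on $\mathbb R^d$. By Lemma 1, $X_\xi-\mathbb EX_\xi$ is the sum of the main term $\sum_iD\varphi_\xi(i)\cdot\Phi(i)$ and the remainder
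$$\sum_{i,v}(b_{i,i+v}-\mathbb Eb_{i,i+v})\big[(\nabla\varphi_\xi)_{i,i+v}-v\cdot D\varphi_\xi(i)\big]+\sum_{i,a}\big[D\varphi_\xi(i)-D\varphi_\xi(i+a)\big]\cdot J^a(i).$$
The second derivatives of $\varphi_\xi$ are $O(|\xi|^2)$. Grouped by $i$, the remainder therefore has $O(n)$ centred terms of size $O(r^{d+1}|\xi|^2)$, each independent of all but $O(r^d)$ others. Its second moment is at most $Cnr^8|\xi|^4$.

The $\Phi(i)$ are real and orthogonal, so the main term has second moment at least
$$\sum_i\chi_i^2\,\mathbb E(\xi\cdot\Phi(0))^2\ge cn\,\mathbb E(\xi\cdot\Phi(0))^2 .$$
By the symmetry of $\Xi$, $\sum_\xi(\xi\cdot\Phi)^2|\xi|^{-4}=d^{-1}|\Phi|^2\sum_\xi|\xi|^{-2}$. Now apply (3.1). ∎

## 4 Analysis for arbitrary local denoisers

**Theorem 1.** *Let $d\in\{1,2\}$ and $\varepsilon>0$. In both noise models, for all large $n$, every local denoiser with window size $N\le\log^2n$ satisfies*
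$$\mathcal E(0)\ge c\,\rho^{(1+\varepsilon)N}R_n-n^{-1/3}.$$

We make two remarks before the proof.

1. The bound holds at $f=0$, so it applies to every smoothness class.
2. It covers window averages on the circle, circular medians and compositions of such filters, with $N$ the size of the combined window. Where such a filter is undefined, one can let it return $y_i$.

*Proof of Theorem 1.* Applying $F$ at every site of $\mathbb Z^d$ gives a local field $b$ with $\ell=(w-1)/2+k$ and $r=w+2k$. It agrees with (2.2) on the central edges. By Lemma 2, and since $\varepsilon$ is arbitrary, it suffices to prove
$$\mathsf D(b)\ge c\,\rho^{(1+2\varepsilon)N}. \tag{4.1}$$

Call a law $Q$ on $\mathbb T$ *admissible* if $Q\ll P$, $|\log dQ/dP|\le C_0$ holds $Q$-a.s., and
$$\mathrm{KL}(Q\|P)\le(1+\varepsilon)\log(1/\rho).$$
Here $C_0$ is a large constant depending only on $P$. In particular, $P$ is admissible.

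**Lemma 3.** *There is an integer $q\ge2$ with the following property. For every $K\ge q$, with $t_j=j/K$, there are laws $Q_0,\dots,Q_{K-1}$ such that the shifts of $Q_j$ by $0$, $-t_j$ and $-t_{j+1}$ are admissible.*

*Proof.* For Bernoulli-Uniform noise take $Q_j=U$, since $dU/dP=1/p$ holds $U$-a.s.

For Gaussian noise, let $Q_j$ have density $\sqrt{\gamma(y)\gamma(y-t_j)}/Z_j$. The functions $\gamma(y)$ and $\gamma(y-1/2)$ are oppositely ordered, so the rearrangement inequality gives $Z_j\ge\rho$. The divergences of $Q_j$ from $P_0$ and $P_{t_j}$ sum to $-2\log Z_j$, and they are equal by the reflection $y\mapsto t_j-y$. Each is therefore at most $\log(1/\rho)$. As $\log\gamma$ is bounded and Lipschitz, all log-likelihood ratios are uniformly bounded, and replacing $P_{t_j}$ by $P_{t_{j+1}}$ adds at most $C/K$. ∎

Now apply $F$ to arrays on the discrete torus $\mathcal T=(\mathbb Z/3r\mathbb Z)^d$. Cut an array along the first coordinate into three *slabs* $O,A,B$ of thickness $r$, and let
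$$S(O,A,B)=\sum_{i\in\mathcal T}J_1(i)$$
be the first coordinate of its total flux. Since $b_{ij}\equiv\hat g_j-\hat g_i$ modulo 1, this sum telescopes modulo 1. So $S$ is an integer.

**Lemma 4.** *Let $\kappa=(3r)^{d-1}\sum_{v\in\mathcal V}v_1^2$ and $K=q\kappa$. For every integer $s_0$ there are independent slabs $O,A,B$, each having i.i.d. entries with an admissible law, such that*
$$\mathbb P\big(S(O,A,B)\ne s_0\big)\ge\frac1{8K}.$$

*Proof.* Place slabs $A$ and $B$ at first coordinates $0,\dots,r-1$ and $r,\dots,2r-1$. Let $T(A,B)$ be the sum of $J_1(i)$ over the sites with $\ell\le i_1<\ell+r$. Then
$$S(O,A,B)=T(O,A)+T(A,B)+T(B,O),\qquad T(A-t,B-t)=T(A,B), \tag{4.2}$$
where $t$ is subtracted from every entry. Telescoping gives
$$T(A,B)\equiv\sum_{v\in\mathcal V}v_1\Big(\sum_{0\le i_1-\ell-r<v_1}\hat g_i-\sum_{0\le i_1-\ell<v_1}\hat g_i\Big)\pmod 1 .$$
The windows in the first inner sum lie in $B$, and those in the second lie in $A$. Since $F$ commutes with rotations,
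$$T(A,B)-T(A,B-t)\equiv\kappa t\pmod1. \tag{4.3}$$

Take independent slabs $O$, $A_j$, $B_j$ for $0\le j<K$. The entries of $O$ have law $P$, and those of $A_j$ and $B_j$ have law $Q_j$. Put
$$h(A,t)=T(O,A)-T(O,A-t).$$
Suppose that $S(O,\cdot,\cdot)$ equals $s_0$ on the four pairs
$$(A,B),\quad(A-t,B-t),\quad(A',B),\quad(A'-t,B-t). \tag{4.4}$$
Then $h(A,t)=h(A',t)$, because by (4.2) both equal $T(B-t,O)-T(B,O)$.

We use (4.4) with $(A,A',B,t)$ equal to
$$(A_{j-1},A_j,B_j,t_j)\quad\text{and}\quad(A_j-t_j,A_0,B_0,t_1),\qquad 1\le j<K .$$
This lists fewer than $8K$ pairs. By Lemma 3, each consists of independent slabs with admissible laws.

Suppose that $S=s_0$ on all of these pairs. Then
$$h(A_j,t_{j+1})=h(A_j,t_j)+h(A_j-t_j,t_1)=h(A_{j-1},t_j)+h(A_0,t_1).$$
By induction, $K\,h(A_0,t_1)=h(A_{K-1},1)=0$. But (4.3) gives $h(A_0,t_1)\equiv1/q$ modulo 1, a contradiction. So in every realization some listed pair has $S\ne s_0$, and the union bound proves the lemma. ∎

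Let $s_0$ be an integer nearest to $|\mathcal T|\,\mathbb EJ_1(0)$, where the expectation is under $P$. By Lemma 1, every array satisfies
$$S-|\mathcal T|\,\mathbb EJ_1(0)=\sum_{i\in\mathcal T}\Phi_1(i).$$
Thus $S\ne s_0$ forces $|\Phi(i)|\ge1/(2|\mathcal T|)$ for some $i$. Recall that $\Phi(i)$ reads only $r^d$ samples. By Lemma 4 there is a product $\mathbf Q$ of $r^d$ admissible laws such that
$$\mathbf Q\Big(|\Phi|\ge\frac1{2|\mathcal T|}\Big)\ge\vartheta:=\frac1{8K|\mathcal T|}\ge cr^{-2d}.$$
By Hoeffding's inequality, outside an event of $\mathbf Q$-probability $\vartheta/2$,
$$\log\frac{d\mathbf Q}{dP^{\otimes r^d}}\le(1+\varepsilon)r^d\log(1/\rho)+C_0\sqrt{2r^d\log(2/\vartheta)} .$$
Changing measure yields
$$\mathsf D(b)\ge\frac{\vartheta}{8|\mathcal T|^2}\,\rho^{(1+\varepsilon)r^d}e^{-C\sqrt{r^d\log r}}.$$
Since $r^d\le N+Cw^{d-1}$, this gives (4.1) and proves Theorem 1. ∎

## 5 Analysis for optimal local denoisers

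**Theorem 2.** *Let $d\ge1$, $M>0$ and $\varepsilon\in(0,1)$. Suppose that $N\to\infty$ and $N\le\log^2n$. In both noise models there is a local denoiser with window size $N$ such that, uniformly over $M$-Lipschitz $f$,*
$$\mathcal E(f)\le C\rho^{(1-\varepsilon)N}R_n+o(1).$$

A denoiser may ignore part of its window, so the two theorems give the following threshold.

**Corollary 1.** *Let $d\in\{1,2\}$, $\varepsilon\in(0,1)$ and $N^*=\log R_n/\log(1/\rho)$.*

1. *If $N\le(1-\varepsilon)N^*$, then $\mathcal E(0)\to\infty$ for every sequence of local denoisers.*
2. *If $N\ge(1+\varepsilon)N^*$, then some sequence has $\mathcal E(f)\to0$ uniformly over $M$-Lipschitz $f$.*

*Proof of Theorem 2.* Let $W_i$ be the cube of side $w$ in $V$ whose centre is closest to $i$. Our estimate $\hat g_i$ will use only the samples in $W_i$. Put $\tau_i=\langle\hat g_i-f_i\rangle$ and define the bounded integer field $\nu=b-\nabla(f+\tau)$. Then $\hat f-f=\tau+L^\dagger\nabla^T\nu$ up to a constant. We will show that, uniformly in $f$ and in the edge,
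$$\mathbb E\tau_i^2=o(1),\qquad \mathbb P(\nu_{ij}\ne0)\le C\rho^{(1-\varepsilon/2)N}+o\Big(\frac1{Nm}\Big),\qquad \mathbb E\nu_{ij}=o\Big(\frac1m\Big). \tag{5.1}$$

These bounds suffice. Indeed,
$$\mathbb E\|L^\dagger\nabla^T\nu\|_2^2\le\|\mathrm{Cov}\,\nu\|\operatorname{tr}L^\dagger+\|L^\dagger\|\,\|\mathbb E\nu\|_2^2 .$$
Each $\nu_{ij}$ is independent of all but $O(N)$ others, so $\|\mathrm{Cov}\,\nu\|\le CN\max\mathbb P(\nu_{ij}\ne0)$. Also, $L$ dominates the nearest-neighbour Laplacian, whose eigenvalues are $\sum_l4\sin^2(\pi j_l/2m)$ with $0\le j_l<m$. Hence $\|L^\dagger\|\le Cm^2$ and $\operatorname{tr}L^\dagger\le CnR_n$. As $R_n\le Cm$, the theorem follows from (5.1).

To prove (5.1), fix an edge $ij$. By rotation we may assume $f_i=0$. On $W=W_i\cup W_j$, the function $f$ varies by at most
$$\delta=M\sqrt d\,(w+k)/(m-1).$$
Unless $\hat g_j$ is within $\delta$ of $1/2$, we have
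$$\nu_{ij}=\nu^0:=b_{ij}-\langle\hat g_j\rangle+\langle\hat g_i\rangle. \tag{5.2}$$

### 5.1 The Bernoulli-Uniform noise model

Let $\hat g_i$ be the first sample of $W_i$, in lexicographic order, whose value is within $\delta$ of two other samples of $W_i$. If there is none, set $\hat g_i=y_i$.

Let $\mathcal H$ be the event that $W_i$ or $W_j$ has fewer than three clean samples. Let $\mathcal Z$ be the event that three outliers in $W$ lie in an arc of length $2\delta$. Then
$$\mathbb P(\mathcal H)\le CN^2p^N,\qquad \mathbb P(\mathcal Z)\le CN^3\delta^2=o(1/(Nm)).$$
Outside $\mathcal H\cup\mathcal Z$, both estimates are within $2\delta$ of $0$, and $\nu_{ij}=0$. This gives the first two bounds in (5.1).

For the third, list $0$ together with the values of the outliers in $W$. Let $\mathcal Z'$ be the event that two entries are within $4\delta$ of being equal or antipodal. Conditioning on the positions of the outliers gives
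$$\mathbb P(\mathcal H\cap\mathcal Z')\le CN^4p^N\delta=o(1/m).$$
On $\mathcal H\setminus\mathcal Z'$, these positions determine which samples are selected, (5.2) holds, and $\nu^0=0$ unless both selected samples are outliers. Negating all outliers preserves this event and the law of the data, and it reverses the sign of $\nu^0$. So this event contributes nothing to $\mathbb E\nu_{ij}$.

### 5.2 The Gaussian noise model

Let $\hat g_i$ maximize the likelihood
$$\Lambda_i(t)=\prod_{a\in W_i}\gamma(y_a-t)$$
over $t=y_i+l/N$, $0\le l<N$, taking the smallest $l$ in a tie. Ties have probability zero, since $\log\gamma(y-t)-\log\gamma(y-t')$ is analytic and nonconstant in $y$ for $t\ne t'$. The exponent comes from the following inequality, proved in the Appendix.

**Proposition 1.** *Let $t_1,t_2,t_3\in\mathbb T$, and let $\omega_l\ge0$ satisfy $\sum_l\omega_l=1$ and $\sum_l\omega_le^{2\pi\iota t_l}=0$. Then*
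$$\int_{\mathbb T}\prod_{l=1}^3\gamma(y-t_l)^{\omega_l}\,dy\le\rho .$$

Write $\mathbb P_0$ for the law of the data when $f=0$. The samples in $W$ have density $1+O(N\delta)$ with respect to $\mathbb P_0$, and $N\delta\to0$. Since $\log\gamma$ is Lipschitz, $\Lambda_i(\hat g_i)\ge c\Lambda_i(0)$. Apply Markov's inequality to $\sqrt{\Lambda_i(t)/\Lambda_i(0)}$ at each grid point. For each fixed $s>0$, this gives $c_s>0$ such that
$$\mathbb P_0\big(|\langle\hat g_i\rangle|\ge s\mid y_i\big)\le CNe^{-c_sN},$$
and likewise at $j$. In particular, $\mathbb E\tau_i^2=o(1)$.

For $\hat g_j$ to be within $\delta$ of $1/2$, the sample $y_j$ must lie in a set of measure at most $2N\delta$. So (5.2) fails with probability at most $CN^2\delta e^{-cN}=o(1/(Nm))$.

If $\nu^0\ne0$, then $0,\hat g_i,\hat g_j$ cut the circle into arcs of length at most $1/2$. This triple therefore admits weights as in Proposition 1. The set of triples admitting such weights contains a $1/N$-net of size $O(N^3)$.

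Let $\Lambda$ be the likelihood of the samples in $W_i\cap W_j$, of which there are at least $N-Cw^{d-1}$. Since $\log\gamma$ is bounded and Lipschitz, $\nu^0\ne0$ implies that some triple of the net satisfies
$$\prod_l\Lambda(t_l)^{\omega_l}\ge e^{-Cw^{d-1}}\Lambda(0).$$
Markov's inequality and Proposition 1 give
$$\mathbb P_0(\nu^0\ne0)\le CN^3e^{Cw^{d-1}}\rho^N\le C\rho^{(1-\varepsilon/2)N}.$$

Almost surely, none of $\hat g_i$, $\hat g_j$, $\hat g_j-\hat g_i$ equals $1/2$. So $\nu^0$ is almost surely odd in the data and has mean zero under $\mathbb P_0$. Under $f$, its mean is $O(N\delta\rho^{N/2})=o(1/m)$. This proves (5.1) and Theorem 2. ∎

## 6 Analysis for the trust-region denoiser

Put $z_i=e^{2\pi\iota y_i}$. Algorithm 1 of [4] minimizes $\lambda g^*Lg-2\operatorname{Re}(g^*z)$ over $g\in\mathbb C^V$ with $\|g\|_2^2=n$, and returns $\hat g_i=\arg(g_i)/2\pi$.

**Theorem 3.** *Let $d\in\{1,2\}$, and fix $\lambda>0$ and $k\ge1$. In both noise models, this denoiser followed by OLS has $\mathcal E(0)\ge cR_n$ for all large $n$.*

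This includes every fixed $\lambda<1/(4k)$, the range of the random-noise guarantees in [4]. Those guarantees therefore cannot be extended to a bound on the unwrapped error that is uniform in $n$.

*Proof of Theorem 3.* We approximate the algorithm by local edge fields. Let
$$q_0=\mathbb Ez_i>0,\qquad I=[\lambda,2\lambda/q_0],\qquad d_0=(2k+1)^d-1 .$$
For $\beta\in I$ put $\theta=\beta d_0/(1+\beta d_0)$, and let $\theta_*<1$ be its maximum over $I$. The matrix $\mathrm{Id}-L/d_0$ is symmetric and stochastic, and
$$K_\beta:=(\mathrm{Id}+\beta L)^{-1}=(1-\theta)\sum_{l\ge0}\theta^l(\mathrm{Id}-L/d_0)^l .$$
Let $\Pi$ average over the $d_0$ neighbours in $\mathbb Z^d$, and define
$$u^{\beta,s}=(1-\theta)\sum_{l=0}^s\theta^l\Pi^lz .$$
Each entry is $C$-Lipschitz in $\beta$ and within $\theta_*^s$ of the entry of $u^{\beta,\infty}$. If $ks\le m/8$, it is also within $\theta_*^s$ of $K_\beta z$ at the endpoints of central edges.

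For a complex field $u$, let $\Delta_{ij}(u)$ be the distance from $0$ to the segment $[u_i,u_j]$. Let $b_{ij}(u)=\langle\arg(u_j/u_i)/2\pi\rangle$, or $0$ if $\Delta_{ij}(u)=0$. This function is odd under conjugation. The field $b^{\beta,s}=b(u^{\beta,s})$ is thus centred, and it is local of width $2k(s+1)+1$.

If $|u-u'|\le\epsilon$ at both endpoints, then following the arguments along the segment from $u$ to $u'$ gives
$$|b_{ij}(u)-b_{ij}(u')|\le\min\{1,2\epsilon/\Delta_{ij}(u)\}. \tag{6.1}$$
This holds whatever value in $[-1/2,1/2]$ is assigned when $\Delta_{ij}=0$.

Fix an integer $s_1$ with $\theta_*^{s_1}\le0.01$, and put $\ell_0=k(s_1+1)$.

**Lemma 5.** *Let $\beta\in I$ and $\epsilon\ge\theta_*^s$. Take an axis-parallel ray of sites starting within distance $\ell_0$ of $i$, and condition on all samples off the ray. Then*
$$\mathbb P\big(\Delta_{ij}(u^{\beta,s})\le\epsilon\big)\le C\epsilon^c.$$
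*Consequently, the right side of (6.1) at $u=u^{\beta,s}$ has expectation at most $C\epsilon^c$.*

*Proof.* It suffices to treat $s=\infty$, at the cost of doubling $\epsilon$. In both models $P\ge cU$, so each sample can be generated by drawing it from $U$ with probability $c$. Except with probability $Ce^{-cl}$, at least five of the first $l$ samples on the ray are so drawn. Their weights in $u_i$ and $u_j$ are at least $e^{-Cl}$.

The Fourier transform of the uniform law on the unit circle is $O(\min\{1,|x|^{-1/2}\})$, so its fifth power is integrable on $\mathbb R^2$. Given the other samples, each $(1-t)u_i+tu_j$ therefore has density at most $Ce^{Cl}$. An $\epsilon$-net for $t\in[0,1]$ gives
$$\mathbb P(\Delta_{ij}\le\epsilon)\le Ce^{-cl}+C\epsilon e^{Cl}.$$
Take $l$ to be a small multiple of $\log(1/\epsilon)$. For the last claim, split according to whether $\Delta_{ij}\le\sqrt\epsilon$. ∎

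**Lemma 6.** *Let $b$ be the edge vector of the algorithm. There are deterministic $\beta_n\in I$ such that, for fixed $s$ and large $n$,*
$$\|b-b^{\beta_n,s}\|_*\le C(e^{-cs}+n^{-c})\sqrt{R_n}.$$

*Proof.* Let $\bar z$ be the average of $z$ over $V$. If $\bar z\ne0$, the minimizer is $(\lambda L+\mu\,\mathrm{Id})^{-1}z$ for the unique $\mu>0$ that gives it norm $\sqrt n$ [4, Section 4]. It is thus a positive multiple of $K_{\hat\beta}z$, where $\hat\beta=\lambda/\mu$ solves
$$\Psi(\beta):=\beta^2\|K_\beta z\|_2^2/n=\lambda^2 .$$
Diagonalizing $L$ shows that $\beta^2|\bar z|^2\le\Psi(\beta)\le\beta^2$ and $\Psi'(\beta)\ge2\beta|\bar z|^2$.

Let $\beta_n\in I$ solve $\mathbb E\Psi(\beta_n)=\lambda^2$. As $K_\beta^2$ is stochastic, changing one sample changes $\Psi(\beta_n)$ by $O(1/n)$. The same is true of $\bar z$. By McDiarmid's inequality, with probability at least $1-Ce^{-cn^{1/3}}$,
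$$|\bar z|\ge q_0/2,\qquad \hat\beta\in I_n:=\{\beta\in I:\ |\beta-\beta_n|\le Cn^{-1/3}\}.$$

Put $s_n=\lceil\log^2n\rceil$, and take an $n^{-A}$-net of $I_n$, where $A$ is a large constant. For $\beta$ in the net and $\xi\in\Xi$, consider
$$\sum_{ij\text{ central}}\min\{1,Cn^{-A}/\Delta_{ij}(u^{\beta,s_n})\}\qquad\text{and}\qquad|\xi|^{-1}X_\xi(b^{\beta,s_n}-b^{\beta_n,s_n}).$$
Both sums have bounded terms and split into $O(s_n^d)$ sums of independent terms. By Lemma 5, the first has mean $O(1)$, and the terms of the second are centred with variance $O(n^{-c})$. Bernstein's inequality and a union bound show that, with probability $1-O(n^{-2})$, all these sums are at most $n^{1/2-c}$ in absolute value.

Choose the net point nearest to $\hat\beta$ and apply (6.1). On the exceptional events use $|X_\xi|\le Cn|\xi|$. This gives
$$\mathbb E|X_\xi(b-b^{\beta_n,s_n})|^2\le Cn^{1-c}|\xi|^2 .$$
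Finite-range dependence, (6.1) and Lemma 5 also give
$$\mathbb E|X_\xi(b^{\beta_n,l+1}-b^{\beta_n,l})|^2\le Cn(l+1)^de^{-cl}|\xi|^2 .$$
Use (3.1) and the triangle inequality over $s\le l<s_n$. ∎

**Lemma 7.** *For all $\beta\in I$ and $s\ge s_1$, we have $\mathsf D(b^{\beta,s})\ge cs^{-d}$.*

*Proof.* We plant one slow turn of the phase. Put $a=1000\ell_0$. Let $\mathcal C=\{0,\dots,a\}$ if $d=1$, and $\mathcal C=\{0,\dots,a\}\times\{0,\dots,H\}$ if $d=2$. Let $\mathcal P$ be the box of sites within distance $\ell_1$ of $\mathcal C$. The constants $H$ and $\ell_1$ are chosen below.

Obtain $y'$ from $y$ by resampling on $\mathcal C$. Write $u,b,J,\Phi$ for the fields computed from $y$ with parameters $\beta,s$, and use primes for $y'$. By Lemma 1,
$$Z:=\sum_i(J_1'(i)-J_1(i))=\sum_i(\Phi_1'(i)-\Phi_1(i)).$$
Only a fixed set of at most $C|\mathcal C|s^d$ sites contributes to the last sum. Orthogonality gives
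$$\mathbb EZ^2\le C|\mathcal C|s^d\,\mathsf D(b^{\beta,s}). \tag{6.2}$$

Define $\psi(i)=i_1/a\in\mathbb T$ on $\mathcal C$, and $\psi=0$ elsewhere. Let $\mathcal A$ be the event that $y$ is within $10^{-3}$ of $0$ on $\mathcal P$, and $y'$ is within $10^{-3}$ of $\psi$ on $\mathcal C$. Its probability is positive and does not depend on $\beta$ or $s$.

Put $\alpha_i=\langle(\arg u_i'-\arg u_i)/2\pi\rangle$, with $\arg0=0$, and $\nu=b'-b-\nabla\alpha$. Then $|\nu|\le2$. Since $\alpha$ is finitely supported,
$$Z=\sum_{i,v}v_1\nu_{i,i+v}.$$
We work on $\mathcal A$, and call an edge $ij$ *near* if $\operatorname{dist}(i,\mathcal C)\le\ell_1-\ell_0$ and *far* otherwise.

*Near edges.* If $d=2$, set aside the edges with $i$ within $\ell_0$ of $\{0,\dots,a\}\times\{0,H\}$. Their number is bounded independently of $H$ and $\ell_1$. For any other near edge, $\psi$ is $1/a$-Lipschitz within distance $\ell_0$ of $i$, and both endpoints put weight at least $0.99$ on this region. At both endpoints, $|u-1|\le0.04$ and $|u'-e^{2\pi\iota\psi}|\le0.04$. It follows that $\alpha$ is within $0.02$ of $\psi$ modulo 1, and that $b'_{ij}-b_{ij}=\langle\alpha_j-\alpha_i\rangle$.

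For such an edge inside $\mathcal C$, we get $\nu_{ij}=h_j-h_i$, where $h_i$ is the integer nearest to $i_1/a-\alpha_i$. For the others, $\nu_{ij}=0$. Moreover $h_i=0$ for $i_1\le0.4a$, and $h_i=1$ for $i_1\ge0.6a$. By telescoping, the near edges contribute $\sum_vv_1^2$ to $Z$ if $d=1$, and $H\sum_vv_1^2+O(1)$ if $d=2$. Fix $H$ so that this is at least $1$.

*Far edges.* Let $l=\operatorname{dist}(i,\mathcal C)$. At both endpoints $|u-u'|\le2\theta_*^{l/k-1}$, and $u=u'$ there if $l/k-1>s$. By continuity of the argument, $\nu_{ij}\ne0$ requires $l/k-1\le s$ and $\Delta_{ij}(u)\le4\theta_*^{l/k-1}$.

Some ray disjoint from $\mathcal P$ starts within $\ell_0$ of $i$. So Lemma 5 gives $\mathbb P(\nu_{ij}\ne0\mid\mathcal A)\le Ce^{-cl}$, with constants independent of $\ell_1$. Fix $\ell_1$ so large that the far edges contribute at most $1/2$ in conditional expectation of absolute value.

Then $\mathbb E[Z\mid\mathcal A]\ge1/2$, so $\mathbb EZ^2\ge\mathbb P(\mathcal A)/4$. Now use (6.2). ∎

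By Lemmas 2, 6 and 7, for each fixed $s\ge s_1$,
$$\liminf_{n\to\infty}\ \|b\|_*/\sqrt{R_n}\ \ge\ cs^{-d/2}-Ce^{-cs}.$$
The right side is positive for large $s$. Part 1 of Lemma 2 now proves Theorem 3. ∎

## 7 Related work

### 7.1 Recovery from noisy modulo samples

Tyagi [13] sharpened the $\ell_2$ denoising guarantees of [4] by letting the regularization grow with $n$. The closest result on unwrapping is that of Fanuel and Tyagi [6]. They combine nearest-neighbour averaging with sequential unwrapping and obtain the optimal uniform rate for Lipschitz functions. Their argument requires every denoised sample to be accurate, and so needs windows of order at least $\log n$ in every dimension.

Corollary 1 shows that this order is necessary on the line and identifies the constant. In the plane it shows that windows of order $\log\log n$ suffice for mean squared consistency. We know of no earlier lower bound that holds for all local denoisers.

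### 7.2 Noise in phase unwrapping

Spurious turns of a linearly filtered phase are the clicks of Rice [12]. Fried [7] found logarithmic error growth for planar least squares when the phase differences carry independent errors. Bamler et al. [1] explained why wrapped differences make linear unwrapping underestimate slopes. These works treat particular filters or error models. In our setting the errors in the differences are strongly dependent, and the issue is whether a denoiser can make them cancel.

### 7.3 Sources of the techniques

Lemma 1 is a finite-range form of Gordin's martingale-coboundary decomposition [8]. The tilted laws in Lemma 3 are those of Chernoff [3], and Lemma 4 follows the pattern of a Čech cocycle argument. The Appendix uses Jack's boundary argument [9] to prove a Marx–Strohhäcker type bound of a kind familiar in geometric function theory [11]. It then applies Littlewood's subordination theorem [5] and the convex majorization argument of Meilijson and Nádas [10].

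## 8 Concluding remarks and future work

For local denoising followed by least squares, the required window is determined by the dimension and by the difficulty of distinguishing the noise from its half-turn. The following questions remain open.

- Theorem 3 concerns fixed $\lambda$ and a single pass. We have not determined the critical growth rate of $\lambda$, or the behaviour of the iterated trust-region denoiser of [4].
- The lower bounds hold for all Hölder classes, but Theorem 2 is proved for Lipschitz functions. Rougher functions might require larger windows when $d\ge2$.
- Lemma 2 uses the linearity of OLS. It does not apply to data-dependent weights or to $\ell_1$ unwrapping.

## References

[1] R. Bamler, N. Adam, G. W. Davidson and D. Just. Noise-induced slope distortion in 2-D phase unwrapping by linear estimators with application to SAR interferometry. *IEEE Trans. Geosci. Remote Sens.* 36, 1998.

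[2] A. Bhandari, F. Krahmer and R. Raskar. On unlimited sampling. *SampTA*, 2017.

[3] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 1952.

[4] M. Cucuringu and H. Tyagi. Provably robust estimation of modulo 1 samples of a smooth function with applications to phase unwrapping. arXiv:1803.03669.

[5] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[6] M. Fanuel and H. Tyagi. Denoising modulo samples: k-NN regression and tightness of SDP relaxation. arXiv:2009.04850.

[7] D. L. Fried. Least-square fitting a wave-front distortion estimate to an array of phase-difference measurements. *J. Opt. Soc. Am.* 67, 1977.

[8] M. I. Gordin. Martingale-coboundary representation for a class of random fields. *J. Math. Sci.* 163, 2009.

[9] I. S. Jack. Functions starlike and convex of order $\alpha$. *J. London Math. Soc.* (2) 3, 1971.

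[10] I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* 16, 1979.

[11] S. S. Miller and P. T. Mocanu. *Differential Subordinations: Theory and Applications*. Marcel Dekker, 2000.

[12] S. O. Rice. Noise in FM receivers. In *Time Series Analysis* (M. Rosenblatt, ed.), Wiley, 1963.

[13] H. Tyagi. Error analysis for denoising smooth modulo signals on a graph. arXiv:2009.04859.

## Appendix: Proof of Proposition 1

Put $x_j=e^{-2\pi\iota t_j}$, and define on the open unit disc
$$G(\zeta)=\prod_{j=1}^3(1+x_j\zeta)^{2\omega_j},\qquad \psi=1-G .$$
Since $\sum_j\omega_jx_j=0$, we have $\psi(0)=\psi'(0)=0$. Moreover, $G$ has no zeros, and
$$\operatorname{Re}\frac{\zeta G'(\zeta)}{G(\zeta)}=2\sum_j\omega_j\operatorname{Re}\frac{x_j\zeta}{1+x_j\zeta}<1. \tag{A.1}$$

**1. Bounding $\psi$.** Suppose that $|\psi|$ takes the value $1$ in the disc, and let $\zeta_0$ be such a point of least modulus. Schwarz's lemma gives $|\psi(\zeta)|\le|\zeta/\zeta_0|^2$ for $|\zeta|\le|\zeta_0|$. Differentiating tangentially and radially at $\zeta_0$ shows that $s=\zeta_0\psi'(\zeta_0)/\psi(\zeta_0)$ is real and at least $2$. As $|\psi(\zeta_0)|=1$ and $\psi(\zeta_0)\ne1$,
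$$\operatorname{Re}\frac{\zeta_0G'(\zeta_0)}{G(\zeta_0)}=-s\operatorname{Re}\frac{\psi(\zeta_0)}{1-\psi(\zeta_0)}=\frac s2\ge1,$$
contradicting (A.1). Hence $|\psi|<1$ in the disc, and Schwarz's lemma gives $|\psi(\zeta)|\le|\zeta|^2$.

**2. Comparing single factors.** With $a_l$ from (2.1), put
$$X_l(y)=\log|1-\psi(a_le^{2\pi\iota y})|,\qquad Y_l(y)=\log|1-a_l^2e^{2\pi\iota y}|.$$
The series $X=\sum_lX_l$ and $Y=\sum_lY_l$ converge uniformly. By (2.1), the integral in Proposition 1 equals $A_\sigma\int e^X$. Also $\sqrt{\gamma(y)\gamma(y+1/2)}=A_\sigma e^{Y(2y)}$, so $\rho=A_\sigma\int e^Y$.

Littlewood's subordination theorem [5, Chapter 1] states that composing a subharmonic function with a holomorphic self-map of the disc that fixes $0$ does not increase its means over circles about $0$. Apply it to the function $(\log|1-a_l^2\zeta|-t)_+$ and the self-map $\psi(a_l\zeta)/a_l^2$, both continuous on the closed disc. For every real $t$, this gives
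$$\int(X_l-t)_+\le\int(Y_l-t)_+ .$$

**3. Combining the factors.** All the $Y_l$ are even and increasing on $[0,1/2]$. So for $t=Y(y_0)$, the differences $Y_l(y)-Y_l(y_0)$ have a common sign at each $y$, and
$$\int(X-t)_+\le\sum_l\int\big(X_l-Y_l(y_0)\big)_+\le\sum_l\int\big(Y_l-Y_l(y_0)\big)_+=\int(Y-t)_+ .$$
The range of $Y$ is $[t_-,t_+]$, where $t_\pm=\sum_l\log(1\pm a_l^2)$. By step 1, it contains the range of $X$. For $x$ in this interval,
$$e^x=e^{t_-}+e^{t_-}(x-t_-)_++\int_{t_-}^{t_+}(x-t)_+\,e^t\,dt .$$
Therefore $\int e^X\le\int e^Y$, which proves the proposition. ∎
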